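# The Probability of a Stable Invitation under Strategy-proofness and Individual Rationality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Shoham proved that no strategy-proof mechanism finds a stable invitation whenever one exists. We study how far this impossibility can be strengthened. With what probability can a strategy-proof mechanism, all of whose outcomes are individually rational, guarantee stability? For $n$ agents who care only about the number of attendees, the answer is $\Theta(n^{-3/2})$. When agents also care about who attends, a lottery over deterministic strategy-proof mechanisms can guarantee only $n^{-\Omega(\log n)}$. This holds even if everyone prefers larger events and rejects at most two other agents. In contrast, for mechanisms that are strategy-proof in expectation and have unrestricted running time, the best guarantee lies between $\Omega(n^{-4})$ and $O(n^{-2})$.

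## 1 Introduction

Suppose that a host asks her colleagues under what conditions they would come to a dinner, and then draws up the guest list. She wants a *stable* list, in which every guest is glad to come and nobody left out would like to join. A colleague can exploit this by claiming that he would not mind one more person at the table, so that lists without him look unstable. Lee and Shoham [1] used this manipulation to show that no strategy-proof mechanism always finds a stable invitation when one exists.

Their proof uses two agents, and it leaves open whether a host who flips coins can succeed with reasonable probability. We call the worst-case probability of a stable outcome, over instances that have one, the *guarantee* of a mechanism. Throughout, mechanisms must be *individually rational*: they never issue an invitation that an invitee has declared unacceptable.

We begin with the Anonymous Stable Invitation Problem (ASIP), in which only the number of attendees matters. Here the best guarantee of a strategy-proof mechanism is $\Theta(n^{-3/2})$. The upper bound applies even if any stable invitation counts as a success, and the matching mechanism finds a maximum one.

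We then turn to the General Stable Invitation Problem (GSIP), in which an agent would rather stay home than attend without certain agents or with certain others. Our main construction is a family of instances, each with a unique stable invitation, on which every deterministic strategy-proof mechanism succeeds for only an $n^{-\Omega(\log n)}$ fraction. Lotteries over such mechanisms therefore have no inverse-polynomial guarantee. Yet if truth-telling need only be optimal in expectation, and running time is unrestricted, a maximum stable invitation can be returned with probability $1/(4n^4)$. No mechanism of this kind guarantees more than $O(n^{-2})$.

Section 2 reviews earlier work. Sections 3 and 4 treat ASIP and GSIP, and Section 5 lists the questions that remain.

## 2 Related Work

The closest work is that of Lee and Shoham [1], whose model we use. ASIP is the one-activity case of the group activity selection problem of Darmann et al. [2]. Lee and Vassilevska Williams [3] study the parameterized complexity of GSIP with truthful agents. Incentives under preferences over group size are studied by Jackson and Nicolò [4], Darmann [5], and Long [6]. Kuwahara and Sugano [7] quantify the conflict between stability and group strategy-proofness in two-sided matching by counting blocking pairs. We know of no earlier bound on the probability of a stable invitation beyond what the argument of [1] gives (Example 1).

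Our anonymous results are related to impartial selection [8, 9], where an agent cannot affect her own chance of being selected. That constraint arises here for each size separately. The additional difficulty is to make many sizes demand probability at the same profile.

It is known that truthfulness in expectation is weaker than universal truthfulness. Dobzinski and Dughmi [10] separate their approximation ratios for polynomial-time auctions, and Chakrabarty and Swamy [11] show that the notions differ for ordinal preferences. Our separation is superpolynomial and involves neither payments nor computational limits.

The proof of this separation passes through a hat-guessing game. Such games were connected to deterministic truthful mechanisms by Aggarwal et al. [12]. We analyze ours with the discrepancy method of Babai, Nisan, and Szegedy [13]; see also Babai, Hayes, and Kimmel [14]. Lemma 4 is a standard estimate of that kind, and Lemma 5 is a classical consequence of Helly's theorem [15]. We include their short proofs.

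## 3 Anonymous Stable Invitation Problem

### 3.1 Definitions and Notation

**Definition 1.** There are $n\ge2$ agents. The *type* of agent $i$ is a total preorder $\succeq_i$ on $\{0,1,\dots,n\}$, where $0$ means staying home and is tied with no other outcome. She *approves* size $k$ if $k\succ_i0$. An *invitation* is a set $S$ of agents, and $i$ *accepts* $S$ if $i\in S$ and she approves $|S|$. An agent $i\notin S$ *envies* $S$ if she accepts $S\cup\{i\}$. An invitation is *individually rational* (IR) if all its members accept it, and *stable* if, in addition, nobody envies it.

An agent ranks the invitations she accepts by their sizes, according to $\succeq_i$. Next come the invitations that omit her, among which she is indifferent. All other invitations come last.

Let $A_k$ be the set of agents who approve $k$, with $A_{n+1}=\emptyset$, and let $B_k=A_k\setminus A_{k+1}$. A set $S$ of size $k\ge1$ is stable exactly when $A_{k+1}\subseteq S\subseteq A_k$. Hence, if size $k$ admits a stable invitation, the stable invitations of that size are the $k$-sets with
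$$S\subseteq A_k\quad\text{and}\quad A_k\setminus S\subseteq B_k. \tag{1}$$

**Definition 2.** A *mechanism* maps every profile of reported types to a lottery over the invitations that are IR at that profile.

- It is *strategy-proof* if, whatever the others report, truth-telling maximizes each agent's expected utility, for every utility function representing her preferences.
- It is *universally strategy-proof* if it is a fixed lottery over deterministic strategy-proof mechanisms.
- It has *guarantee* $\rho$ if its outcome is stable with probability at least $\rho$ at every profile that has a stable invitation.

Outcomes are IR, so strategy-proofness is equivalent to the following condition. For each size $k$ that agent $i$ approves, truth-telling maximizes the probability of an outcome $S$ that she accepts and that has $|S|\succeq_i k$. In particular, a mechanism is strategy-proof if, for each $k$ separately, truth-telling maximizes the probability of an accepted outcome of size $k$.

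### 3.2 An Example

**Example 1 (The argument of Lee and Shoham with $n$ agents).** Let every agent approve only size $1$. If agent $i$ also claims to approve size $2$, then $\{i\}$ is the only stable invitation. A strategy-proof mechanism with guarantee $\rho$ must therefore invite each agent with probability at least $\rho$ at the original profile. Thus $\rho\le1/n$.

The note on randomization in [1] states that, for two agents, both stable invitations of this profile must receive probability zero. Read literally this is too strong, as Theorem 2 shows. The argument gives $\rho\le1/2$.

### 3.3 Impossibility Result

**Theorem 1.** *For all sufficiently large $n$, every strategy-proof IR mechanism for ASIP has guarantee at most $120\,n^{-3/2}$.*

*Proof.* Let $\rho$ be the guarantee, and put
$$m=\lfloor n/2\rfloor,\qquad s=\lfloor\sqrt m/4\rfloor,\qquad \ell=\lfloor n/5\rfloor,\qquad \mathcal K=\{m,m+2,\dots,m+2\ell-2\}.$$

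We first choose sets $G_k\subseteq[8s]$, for $k\in\mathcal K$, such that $|G_k|=2s$ and $|G_k\cap G_{k'}|<s$ whenever $k\ne k'$. To obtain them, split $[8s]$ into $2s$ blocks of four, and let each $G_k$ take an independent uniform element of each block. By Hoeffding's inequality a given pair fails with probability at most $e^{-s/4}$. A union bound gives the sets for large $n$.

*The agents.* The following agents have fixed types.

- There are $s+2\ell-2$ *helpers*. Helper $j$ approves $k$ and $k+1$ for every $k\in\mathcal K$ with $j\le k+s-m$, and no other size.
- There are two *spoilers*. The first approves only $1$, and the second only $2$ and $m+2\ell$.

Another $m$ agents form the *pool*, and all remaining agents approve nothing. Each pool agent has one of the types $\tau_0,\dots,\tau_{8s}$. Type $\tau_0$ approves exactly the sizes $k$ and $k+1$ with $k\in\mathcal K$. For $j\ge1$, type $\tau_j$ is the same, except that it does not approve $k+1$ when $j\in G_k$.

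All these types rank $m\succ m+2\succ\dots\succ m+2\ell-2$ strictly above everything else. Strategy-proofness, applied in both directions to each initial segment of this ranking, gives:

> (∗) A pool agent who switches between two of these types does not change her probability of being invited at any size $k\in\mathcal K$.

Only sizes in $\mathcal K$ can be stable. The spoilers rule out sizes $0$ and $1$. For $k\in\mathcal K$, size $k+1$ is ruled out because a helper or the second spoiler approves $k+2$ but not $k+1$. Every other size outside $\mathcal K$ has too few approvers.

For $k\in\mathcal K$ we have $|A_k|=k+s$ and $A_{k+1}\subseteq A_k$. So an IR invitation of size $k$ omits exactly $s$ members of $A_k$. It is stable exactly when all of these are pool agents who do not approve $k+1$.

*Random profiles.* Let $\pi$ be a uniformly random injection from $[8s]$ into the pool. For $J\subseteq[8s]$, let $P_J$ be the profile in which $\pi(j)$ has type $\tau_j$ for $j\in J$, and the other pool agents have type $\tau_0$.

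Fix $k\in\mathcal K$. Let $t(J)$ be the probability that the outcome at $P_J$ has size $k$. Let $p(J)$ be the probability that it has size $k$ and contains a uniformly chosen pool agent outside $\pi(J)$. Both probabilities include the choice of $\pi$. An outcome of size $k$ omits at most $s$ pool agents, so
$$p(J)\ge(1-\varepsilon)\,t(J),\qquad\text{where } \varepsilon=\frac{s}{m-8s}. \tag{2}$$
Let $j\in J$. Given the values of $\pi$ on $J\setminus\{j\}$, agent $\pi(j)$ is uniform among the other pool agents. Thus (∗) yields
$$\Pr[\text{the outcome at }P_J\text{ has size }k\text{ and contains }\pi(j)]=p(J\setminus\{j\}). \tag{3}$$

*Accumulating probability on size $k$.* Suppose that $J\subseteq G_k$ and $|J|\ge s$. For any other $k'\in\mathcal K$, only $|J\cap G_{k'}|<s$ pool agents disapprove $k'+1$. The stable invitations at $P_J$ are therefore exactly the sets obtained from $A_k$ by omitting $s$ members of $\pi(J)$. Counting omitted members and using (3), we get
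$$\sum_{j\in J}\bigl(t(J)-p(J\setminus\{j\})\bigr)\ge s\rho .$$
Since $|J|\le2s$, inequality (2) shows that some $j\in J$ satisfies
$$p(J)\ge(1-\varepsilon)\bigl(p(J\setminus\{j\})+\rho/2\bigr).$$
Applying this $s$ times, starting from $J=G_k$, gives $p(G_k)\ge(1-\varepsilon)^s s\rho/2$.

*Moving to a common profile.* By (2) and (3), $p(J)\ge(1-\varepsilon)p(J\setminus\{j\})$ for every $J$ and every $j\in J$. Adding the $6s$ elements outside $G_k$ one at a time, we obtain
$$t([8s])\ge p([8s])\ge(1-\varepsilon)^{7s}\,\frac{s\rho}{2}\ge\frac{s\rho}{4}.$$
The last step uses $7s\varepsilon\le\frac{7m/16}{m-2\sqrt m}\le\frac12$, which holds for $m\ge256$.

The random profile $P_{[8s]}$ does not depend on $k$. Summing over $\mathcal K$ gives $\ell s\rho/4\le1$, and hence $\rho\le(80\sqrt2+o(1))\,n^{-3/2}$. ∎

The exponent reflects a balance. With $s$ more candidates than seats, a size accumulates probability of order $s\rho$. A random agent's change of type removes only an $O(s/n)$ fraction of it, so it survives $O(s)$ changes when $s$ is of order $\sqrt n$. This happens for linearly many sizes at once.

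### 3.4 Easiness Result (Strategy-proof Mechanism)

We now match Theorem 1. A *weighting* assigns nonnegative weights to invitations. The *load* of an agent is the total weight of the invitations containing her.

**Lemma 1.** *Let $k\ge1$, $s\ge0$ and $|A|=k+s$. One can assign to every $B\subseteq A$ a weighting of the $k$-subsets of $A$ so that:*

1. *the load of each agent $i$ depends on $B$ only through $B\setminus\{i\}$;*
2. *if $|B|\ge s$, the sets $S$ with $A\setminus S\subseteq B$ have total weight at least $1$;*
3. *the total weight is at most $|A|/k+6\sqrt k$.*

*Proof.* If $s=0$, put weight $1$ on $A$.

If $s\ge k$, choose a $k$-set $K\subseteq A$, with $A\setminus K\subseteq B$ if possible. Put weight $1$ on $K$, and spread weight $s/k$ evenly over the $k$-subsets of $A\setminus K$. Every load is $1$, and the total weight is $|A|/k$.

Now let $0<s<k$. Put $R=\max\{s,\lceil\sqrt k\rceil\}$, so that $R\le k$, and define
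$$L(r)=\frac kR+\sum_{j=s}^{\min\{r,R\}}\frac sj .$$
We will give agent $i$ load $L(|B\setminus\{i\}|)$. For $X\subseteq A$ with $|X|\ge s$, let $U(X)$ be the lottery that omits a uniformly random $s$-subset of $X$ from $A$. Adding a multiple of $U(A)$ raises all loads equally. It is therefore enough to reach the required loads minus a common nonnegative constant. Write $r=|B|$.

- If $r<s$, all required loads equal $k/R$. Start from the zero weighting.
- If $s\le r\le R$, start from $U(B)$. The loads are $1$ outside $B$ and $1-s/r$ inside $B$. The required loads are $L(r)\ge1$ and $L(r-1)=L(r)-s/r$, respectively.
- If $r>R$, all required loads equal $L(R)\ge k/R$. Choose $X\subseteq B$ of size $R$, and start from $U(X)+\frac{|A|-R}{R}\,U(A\setminus X)$. This is defined because $|A|-R\ge s$. Its total weight is $|A|/R$ and it omits each agent with weight $s/R$, so every load is $k/R$.

Properties 1 and 2 follow. The sum defining $L(R)$ has at most $\lceil\sqrt k\rceil$ terms, each at most $1$, so $L(R)\le3\sqrt k$. The total weight is the sum of the loads divided by $k$. As $|A|<2k$, this is at most $6\sqrt k$. ∎

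**Theorem 2.** *ASIP has a strategy-proof IR mechanism that returns a maximum stable invitation with probability at least $\frac19n^{-3/2}$ whenever a stable invitation exists.*

*Proof.* For each $k\ge1$ with $|A_k|\ge k$, apply Lemma 1 to $A=A_k$ and $B=B_k$. Also put weight $1$ on $\emptyset$. The total weight is at most
$$1+\sum_{k=1}^n\bigl(n/k+6\sqrt k\bigr)\le9n^{3/2}.$$
Divide all weights by $9n^{3/2}$, and give the remaining probability to $\emptyset$.

By property 1, all reports of an agent that approve $k$ give her the same probability of being invited at size $k$. Her other reports give probability zero. Truth-telling is thus optimal for each size separately. By (1) and property 2, for every size that admits a stable invitation, one of that size is returned with probability at least $\frac19n^{-3/2}$. ∎

### 3.5 Note on Universal Strategy-proofness

In the anonymous case, an inverse-polynomial guarantee is also possible under the stronger incentive requirement.

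**Theorem 3.** *ASIP has a universally strategy-proof IR mechanism that returns a maximum stable invitation with probability at least $1/(8n^3)$ whenever a stable invitation exists.*

*Proof.* We use a random coset of a BCH code [16]. Let $q$ be a power of two with $n<q\le2n$, and give the agents distinct nonzero labels $\gamma_i\in\mathbb F_q$. For a set $B$ of agents, put $H(B)=(\sum_{i\in B}\gamma_i,\sum_{i\in B}\gamma_i^3)$. Distinct sets with the same value of $H$ differ in at least five agents. Indeed, the first four power sums vanish on their symmetric difference, and a Vandermonde determinant rules this out for one to four labels.

Draw $k\in\{0,\dots,n\}$ and $c\in\mathbb F_q^2$ uniformly. Return $\emptyset$ if $k=0$ or $|A_k|<k$. Otherwise let $D$ consist of the first $k$ members of $A_k$.

Call $C\subseteq A_k$ *marked* if $H(C)=c$ and $|C|\ge|A_k|-k$. For every marked $C$, fix a $k$-set $K_C\subseteq A_k$ with $A_k\setminus K_C\subseteq C$, and pair the members of $K_C\setminus D$ with those of $D\setminus K_C$. These choices depend only on $k$, $A_k$ and $C$. Starting from $D$, swap every pair $\{i,j\}$ that belongs to a marked $C$ with $B_k\triangle C\subseteq\{i,j\}$, and return the result.

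At most one marked set lies within distance two of $B_k$, so the result is a $k$-subset of $A_k$. Whether agent $i$ is swapped does not depend on whether $i\in B_k$. Hence the mechanism is strategy-proof for fixed $(k,c)$.

With probability at least $1/(4n^2(n+1))\ge1/(8n^3)$, the size $k$ is the maximum stable size and, if $k\ge1$, also $c=H(B_k)$. The outcome is then $\emptyset$ or $K_{B_k}$, respectively, and is a maximum stable invitation. ∎

## 4 General Stable Invitation Problem

### 4.1 Definitions and Notation

**Definition 3.** In GSIP, the type of agent $i$ also contains an *acceptance set* $F_i$ and a *rejection set* $R_i$ of other agents. She accepts $S$ if $i\in S$, she approves $|S|$, $F_i\subseteq S$, and $R_i\cap S=\emptyset$. With this meaning of "accepts", envy, individual rationality, stability, preferences over invitations, and mechanisms are defined as in Section 3.1. An $(\alpha,\beta)$*-instance* has $|F_i|\le\alpha$ and $|R_i|\le\beta$ for all $i$.

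Thus an agent prefers staying home to an invitation that violates her constraints. Lee and Shoham leave strategy-proofness for GSIP informal, and rank invitations by membership and size alone. The proofs of Theorems 4 and 6 are valid under either convention, while Theorem 5 uses ours.

The *increasing preference with threshold* $k$ is $n\succ n-1\succ\dots\succ k\succ0$, with all smaller sizes below $0$. For ASIP with increasing preferences, a deterministic strategy-proof mechanism always finds a maximum stable invitation [1]. We show next that two rejections per agent change this drastically.

### 4.2 Impossibility Result for Universal Strategy-proofness

**Theorem 4.** *For all sufficiently large $n$, there is a family of $(0,2)$-instances with $n$ agents and increasing preferences, each having exactly one stable invitation, on which every deterministic strategy-proof IR mechanism finds that invitation for at most an $n^{-\Omega(\log n)}$ fraction of the instances. Consequently, every universally strategy-proof IR mechanism for GSIP has guarantee $n^{-\Omega(\log n)}$.*

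We describe the family, prove three lemmas, and then deduce the theorem.

**A system of constraints.** Identify the field $\mathbb F=\mathbb F_{2^d}$ with $\{0,1\}^d$ through a polynomial basis. For $w=(w_1,\dots,w_d)\in\mathbb F^d$, let $w_{ij}$ be bit $j$ of $w_i$, and let
$$g_i(w)=\text{bit } i\text{ of the product }w_1w_2\cdots w_d .$$
Schoolbook arithmetic gives a circuit of $O(d^3)$ AND and NOT gates that computes from $w$ all the bits
$$y_i=g_i(w),\qquad z_{ijbc}=[\,y_i\ne b\text{ and }w_{ij}=c\,]\qquad(i,j\in[d],\ b,c\in\{0,1\}).$$

We express the circuit by the usual one-in-three constraints, where $\mathrm{ONE}(\ell_1,\ell_2,\ell_3)$ says that exactly one of three literals is true. NOT gates are absorbed into literals. A gate $p=a\wedge a'$ becomes
$$\mathrm{ONE}(p,q,\neg a),\qquad\mathrm{ONE}(p,r,\neg a'),\qquad\mathrm{ONE}(q,r,t),$$
with new variables $q,r,t$. Each value of $(a,a')$ extends to exactly one solution of these three constraints, and that solution has $p=a\wedge a'$. Hence every $w$ extends to exactly one solution of the whole system. The statements "$y_i=b$" and "$z_{ijbc}=1$" are literals of the system.

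**The agents.** All acceptance sets are empty.

1. Each variable $v$ has a *ring*: an even cycle of at least four agents, labelled alternately $v$ and $\neg v$. Each of them rejects her successor. Steps 2 and 3 use *fresh* ring agents, which we choose to be distinct and pairwise non-adjacent. Rings of total length $O(d^3)$ suffice.

2. Each constraint $\mathrm{ONE}(\ell_1,\ell_2,\ell_3)$ has a *triangle* of three agents, each rejecting the other two. Its $h$-th agent is also rejected by three fresh ring agents: one labelled $\neg\ell_h$, and one labelled $\ell_{h'}$ for each $h'\ne h$.

3. For all $i,j\in[d]$ and $b\in\{0,1\}$, choose a fresh ring agent $u_{ijb}$ labelled "$y_i=b$". She no longer rejects her successor, and her successor now also rejects her. Agent $u_{ijb}$ *holds* a bit $c$. Her rejection set consists of one fixed ring agent labelled "$z_{ijbc}=1$".

4. There are one or more *idle* agents, who reject nobody. One of them is called $o$.

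5. Three *spoilers* reject one another cyclically, as in an example of [1]. Each also rejects $o$.

Let $k$ be half the number of ring agents, plus the number of triangles, plus the number of idle agents. The spoilers have the increasing preference with threshold $1$, and everyone else has threshold $k$. Nobody rejects more than two agents. We take $d=\Theta(n^{1/3})$ and use idle agents to bring the total to exactly $n$.

Only the held bits will vary. For $x\in\mathbb F^d$, let $I(x)$ be the instance in which both $u_{ij0}$ and $u_{ij1}$ hold $x_{ij}$, for all $i,j$. These instances form the family.

For $w\in\mathbb F^d$, consider the solution extending $w$. Let $S(w)$ consist of the ring agents with true labels, the agent of each triangle that corresponds to its true literal, and the idle agents.

**Lemma 2.** *Whatever bits are held, the IR invitations are exactly the empty set, the single spoilers, the sets $S(w)$, and the sets $S(w)$ with $o$ replaced by a spoiler. The only stable invitation of $I(x)$ is $S(x)$.*

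*Proof.* An IR invitation contains at most half of each ring, at most one agent of each triangle, and at most one of $o$ and the spoilers. So it has at most $k$ members. If it contains a non-spoiler, it has at least $k$ members. In that case all these bounds are attained, and all idle agents other than $o$ are present.

Such an invitation contains exactly the agents of one label from each ring, which defines a truth assignment. If it contains the $h$-th agent of a triangle, then $\ell_h$ is true and the other two literals are false. The assignment is therefore a solution, and the invitation is one of those listed.

Conversely, every listed invitation is IR. The rejections in steps 1, 2 and 5, and the reversed ring rejections, are respected by construction. If $u_{ijb}$ is invited, then $y_i=b$, so $z_{ijb0}=z_{ijb1}=0$ and the agent she rejects is absent.

We turn to stability in $I(x)$. The spoilers envy $\emptyset$. An IR invitation containing a spoiler is envied by the spoiler whom she rejects. This leaves the sets $S(w)$.

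An agent outside $S(w)$ envies it exactly when she rejects none of its members. A spoiler rejects $o$, an omitted triangle agent rejects the invited one, and an omitted ring agent other than the $u_{ijb}$ rejects her invited successor. For each $(i,j)$, exactly one of $u_{ij0},u_{ij1}$ is omitted. The agent she rejects is invited exactly when $w_{ij}=x_{ij}$. Thus $S(w)$ is stable exactly when $w=x$. ∎

Fix a deterministic strategy-proof mechanism, and let $W$ be the set of $x\in\mathbb F^d$ for which it returns $S(x)$ at $I(x)$.

**Lemma 3.** *If $x,x'\in W$ differ only in coordinate $i$, then $g_i(x)=g_i(x')$.*

*Proof.* Suppose that $g_i(x)=0$ and $g_i(x')=1$. Let $Q$ be the profile in which $u_{ij0}$ holds $x'_{ij}$ and $u_{ij1}$ holds $x_{ij}$, for all $j$. All other agents have the types they have in both $I(x)$ and $I(x')$.

Move from $I(x)$ to $Q$ by changing the types of $u_{i10},\dots,u_{id0}$ one at a time. We claim that the outcome always contains all ring agents labelled "$y_i=0$". This holds at $I(x)$.

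Consider the step in which $u_{ij0}$ changes type. She is in the outcome before the step, and by Lemma 2 her new type accepts that outcome. If she were omitted after the step, her new type would gain by reporting the old one. So she is still invited, and by Lemma 2 so is every agent with her label. This proves the claim.

In the same way, move from $I(x')$ to $Q$ by changing $u_{i11},\dots,u_{id1}$. The outcome at $Q$ then also contains all agents labelled "$y_i=1$", which contradicts individual rationality. ∎

Lemma 3 describes a hat-guessing game. Player $i$ sees every coordinate except $x_i$ and guesses $g_i(x)$, and on $W$ all $d$ players are right. The choice of $g$ matters. If $g_i$ were simply a bit of $x_i$, the players could all be right half of the time by assuming that these bits have even parity. Field multiplication prevents this kind of coordination.

**Lemma 4 (cf. [13, 14]).** *Let $\chi$ be a nontrivial additive character of $\mathbb F$. Let $\varphi_1,\dots,\varphi_t:\mathbb F^t\to\{-1,1\}$, where $\varphi_i$ does not depend on $x_i$. For uniform $x\in\mathbb F^t$,*
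$$\Bigl|\mathbb E\Bigl[\chi(x_1\cdots x_t)\prod_{i=1}^t\varphi_i(x)\Bigr]\Bigr|\le2\cdot2^{-d/2^{t-1}}.$$

*Proof.* Let $\delta_t$ be the maximum of the left side over all $\chi$ and $\varphi_i$. Then $\delta_1=0$. For $t\ge2$, the Cauchy–Schwarz inequality removes $\varphi_t$ and bounds the square of the left side by
$$\mathbb E_{x_t,x_t'}\,\mathbb E_{x_{<t}}\Bigl[\chi\bigl((x_t+x'_t)\,x_1\cdots x_{t-1}\bigr)\prod_{i<t}\varphi_i(x_{<t},x_t)\,\varphi_i(x_{<t},x'_t)\Bigr].$$
The inner expectation is at most $\delta_{t-1}$ unless $x_t=x'_t$. Hence $\delta_t^2\le2^{-d}+\delta_{t-1}$, and the bound follows by induction. ∎

*Proof of Theorem 4.* By Lemma 3, there are functions $\varphi_i:\mathbb F^d\to\{-1,1\}$ such that $\varphi_i$ does not depend on $x_i$ and equals $(-1)^{g_i(x)}$ on $W$. Put $\xi_i(x)=\varphi_i(x)(-1)^{g_i(x)}$, so that all $\xi_i$ equal $1$ on $W$. Let $x$ be uniform, and let $t=2\lfloor(\log_2d)/4\rfloor$.

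Consider $T\subseteq[d]$ with $1\le|T|\le t$, and condition on the coordinates outside $T$. Their product is zero with probability at most $d2^{-d}$. When it is nonzero, $\prod_{i\in T}(-1)^{g_i(x)}$ is a nontrivial additive character of $\prod_{i\in T}x_i$. Since $2^t\le\sqrt d$, Lemma 4 gives
$$\Bigl|\mathbb E\prod_{i\in T}\xi_i\Bigr|\le\eta,\qquad\text{where }\eta=d2^{-d}+2\cdot2^{-2\sqrt d}.$$

As $t$ is even,
$$\Pr[x\in W]\le\mathbb E\Bigl[\Bigl(\frac1d\sum_{i=1}^d\xi_i\Bigr)^{t}\Bigr]=d^{-t}\sum_{i_1,\dots,i_t}\mathbb E[\xi_{i_1}\cdots\xi_{i_t}].$$
At most $t^{t/2}d^{t/2}$ sequences contain each index an even number of times: pair up the positions, and choose an index for each pair. Every other term is at most $\eta$, because $\xi_i^2=1$. Therefore
$$\Pr[x\in W]\le(t/d)^{t/2}+\eta=2^{-(1/4-o(1))(\log_2d)^2}=n^{-\Omega(\log n)}.$$
By averaging, a lottery over deterministic strategy-proof mechanisms obeys the same bound for uniform $x$, and hence for some $x$. ∎

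The obstacle is purely one of incentives, since $S(x)$ can be found by reading $x$ and evaluating the circuit. The proof also needs very little private information: each $u_{ijb}$ has two possible types, and all other types are public.

### 4.3 Easiness Result (Strategy-proof Mechanism)

Theorem 4 does not extend to all strategy-proof mechanisms. In fact, any individually rational rule can be followed with inverse-polynomial probability.

**Theorem 5.** *Let $K$ be any function that assigns an IR invitation $K(P)$ to each GSIP profile $P$. There is a strategy-proof IR mechanism, not necessarily running in polynomial time, that returns $K(P)$ with probability at least $1/(4n^4)$ at every $P$. In particular, a maximum stable invitation can be returned with this probability whenever a stable invitation exists.*

The mechanism has two parts. The first makes each agent's chance of being invited independent of which IR invitation the rule selects.

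**Lemma 5.** *For each nonempty family $\mathcal F$ of $k$-sets there is a vector $z(\mathcal F)\in[0,1]^n$ with the following property. For every $K\in\mathcal F$, some lottery on $\mathcal F$ gives $K$ probability at least $1/n$ and invites each agent $i$ with probability $z_i(\mathcal F)$.*

*Proof.* Let $Q$ be the convex hull of the indicator vectors of the members of $\mathcal F$. The convex sets $Q_K=\frac1n\mathbf 1_K+(1-\frac1n)Q$ lie in a hyperplane of dimension $n-1$. Any $n$ of them, say $Q_{K_1},\dots,Q_{K_n}$ with repetitions allowed, contain $\frac1n\sum_j\mathbf 1_{K_j}$. By Helly's theorem all of them have a common point, which we take as $z(\mathcal F)$. ∎

The second part penalizes every lie that changes the family of IR invitations. A *test of agent $i$* is a pair $(j,b)$ with $j\ne i$ and $b\in\{0,1\}$. A set $S$ *passes* it if $i\in S$ and $\mathbf 1_S(j)=b$. The test is *live* in $\mathcal F$ if some member of $\mathcal F$ passes it. Its *representative* is then the lexicographically first such member.

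If agent $i$ has $\lambda_i$ live tests, let each of them put weight $1+2n/\lambda_i$ on its representative. Call this weighting $w^i_{\mathcal F}$, and put $w_{\mathcal F}=\sum_iw^i_{\mathcal F}$. The total weight of $w^i_{\mathcal F}$ is $\lambda_i+2n\le4n-2$, or zero if $\lambda_i=0$. Write $\mathcal F_a$ for the members of $\mathcal F$ that contain agent $a$.

**Lemma 6.** *Fix a type of agent $a$. Let $\mathcal H$ be obtained from a family $\mathcal F$ of $k$-sets by deleting the sets that contain $a$ and are not accepted by this type. If $\mathcal H\ne\mathcal F$ and $\mathcal H_a\ne\emptyset$, then*
$$w_{\mathcal F}(\mathcal H_a)+1\le w_{\mathcal H}(\mathcal H_a)\le w_{\mathcal F}(\mathcal F_a)-1 .$$

*Proof.* Fix $i$. A representative in $\mathcal F$ that belongs to $\mathcal H$ remains the representative of its test, and the weight of that test does not decrease. So $w^i_{\mathcal H}(S)\ge w^i_{\mathcal F}(S)$ for all $S\in\mathcal H$. On the other hand, the total weight of $w^i_{\mathcal H}$ is at most that of $w^i_{\mathcal F}$. The two families have the same sets without $a$, so these facts give
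$$w^i_{\mathcal F}(\mathcal H_a)\le w^i_{\mathcal H}(\mathcal H_a)\le w^i_{\mathcal F}(\mathcal F_a). \tag{4}$$

It remains to show that both gaps in (4) are at least $1$ when $i=a$. The type approves $k$, because $\mathcal H_a\neq\emptyset$. A deleted set $S$ therefore lacks some $j\in F_a$ or contains some $j\in R_a$. The test $(j,\mathbf 1_S(j))$ of $a$ is live in $\mathcal F$ but not in $\mathcal H$.

Let $\lambda$ and $\lambda'$ count the live tests of $a$ in $\mathcal F$ and $\mathcal H$. Then $1\le\lambda'<\lambda\le2n$. The middle and right terms of (4) are $\lambda'+2n$ and $\lambda+2n$. The left term is at most $\lambda'(1+2n/\lambda)\le\lambda'+2n-1$. ∎

*Proof of Theorem 5.* For each $k\ge1$, let $\mathcal F$ be the family of IR invitations of size $k$ at the reported profile $P$. If $\mathcal F$ is nonempty, take the weighting $w_{\mathcal F}$ and add to it, with total weight $1$, a lottery from Lemma 5. When $|K(P)|=k$, use the lottery for $K(P)$. Also put weight $1$ on $\emptyset$.

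The total weight is at most $n\bigl(n(4n-2)+1\bigr)+1\le4n^3$. Divide by $4n^3$, and give the remaining probability to $\emptyset$. Then $K(P)$ has probability at least $1/(4n^4)$.

To prove strategy-proofness, fix an agent $a$, the reports of the others, and a size $k$. Let $\mathcal F$ and $\mathcal G$ be the IR families of size $k$ when $a$ tells the truth and when she lies. Put $\mathcal H=\mathcal F\cap\mathcal G$. The members of $\mathcal G$ that she truly accepts are exactly those of $\mathcal H_a$.

If $\mathcal H_a=\emptyset$, the lie gives her no accepted outcome of size $k$. If $\mathcal H_a\ne\emptyset$ and $\mathcal F=\mathcal G$, her accepted outcomes of size $k$ have weight $w_{\mathcal F}(\mathcal F_a)+z_a(\mathcal F)$ under both reports.

In the remaining case, $\mathcal H$ arises from $\mathcal G$ by imposing her true type, and from $\mathcal F$ by imposing her false type. At least one of these two steps deletes a set, so Lemma 6 gives
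$$w_{\mathcal G}(\mathcal H_a)+1\le w_{\mathcal F}(\mathcal F_a).$$
The added lottery contributes at most $1$, so the lie does not help. Truth-telling is therefore optimal for every size. ∎

### 4.4 Impossibility Result for All Strategy-proof Mechanisms

Although its best guarantee is inverse-polynomial, GSIP is strictly harder than ASIP.

**Theorem 6.** *For $n\ge10$, every strategy-proof IR mechanism for GSIP has guarantee at most $\lfloor(n-2)/4\rfloor^{-2}$.*

*Proof.* Let $\rho$ be the guarantee. Put $m=\lfloor(n-2)/4\rfloor$ and $k_j=m+2j-1$ for $j\in[m]$. There are $m$ *speakers*, $m$ *rivals*, and $2m$ *fillers*. The acceptance set of each of them consists of all speakers other than herself.

Speakers and fillers approve exactly $k_1,\dots,k_m$, and $k_j$ is the unique favorite of speaker $j$. Rivals approve every size and reject one another. Two further agents, with no constraints, approve only $1$ and only $2$, respectively. Any remaining agents approve nothing, and there are no other rejections. Call this profile $P$.

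At $P$ and at the profiles below, the only IR invitations that do not contain all speakers are $\emptyset$ and one singleton. Neither is stable.

Let $P^j$ be obtained from $P$ by letting speaker $j$ approve only $k_j$. Suppose that a rival reports an empty rejection set at $P^j$. The speakers, this rival, and $2j-2$ fillers then form a stable invitation. Every stable invitation contains her, since otherwise she envies it. It contains no other rival, since they reject her, and so her true type accepts it.

Hence each rival is invited with probability at least $\rho$ at $P^j$. These $m$ events are disjoint, and in each of them speaker $j$ is invited at size $k_j$. By strategy-proofness for speaker $j$, the outcome at $P$ has size $k_j$ with probability at least $m\rho$. Summing over $j$ gives $m^2\rho\le1$. ∎

Table 1 collects the bounds. The entry $2^{-n}$ comes from drawing a uniformly random set of agents and inviting it if it is IR.

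| | Strategy-proof | Universally strategy-proof |
|---|---|---|
| ASIP | $\Theta(n^{-3/2})$ | between $\Omega(n^{-3})$ and $O(n^{-3/2})$ |
| GSIP | between $\Omega(n^{-4})$ and $O(n^{-2})$ | between $2^{-n}$ and $n^{-\Omega(\log n)}$ |

*Table 1: The best guarantee of an individually rational mechanism. The bounds hold both for finding some stable invitation and for finding a maximum one.*

## 5 Contributions and Future Work

We measured how far the impossibility theorem of Lee and Shoham can be strengthened for individually rational mechanisms. In the anonymous problem, the probability of stability can be forced down to order $n^{-3/2}$ and no further. In the general problem it can be forced below every inverse polynomial for lotteries over deterministic strategy-proof mechanisms, but not for mechanisms that are strategy-proof in expectation.

Three entries of Table 1 are not tight. The widest gap is for universally strategy-proof mechanisms in GSIP, where the best guarantee might be exponentially small. Our argument stops at $n^{-\Omega(\log n)}$ because Lemma 4 is informative only for logarithmically many players.

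The proofs of Theorems 1 and 4 rely on individual rationality, and we have not determined what is possible when the host may issue invitations that will be declined. Finally, Theorem 4 uses a threshold on the number of attendees. It is open whether a superpolynomial bound holds when every agent approves every size.
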